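# How Many Contradictions Does a Query Need? A Tight Hierarchy for 4QL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *A program of the four-valued rule language 4QL may pass through contradictions even when its input and its answer are classical. We treat the number of these contradictions as a resource. We consider Boolean queries on finite two-valued databases without a built-in order, and evaluate each layer to its least well-supported model. A contradiction is an atom whose positive and negative rules both fire. Let f be unbounded, nondecreasing and computable in time polynomial in n, with f(2n) = O(f(n)). We show that:*

- *programs with boundedly many contradictions express exactly the queries of stratified* DATALOG
- *some query can be computed with f(n)+1 contradictions on n-element databases, while every program for it needs Ω(f(n)); the arity of its schema depends only on a polynomial bound for f*
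- *however slowly f grows, every program for this query makes Ω(n) atoms inconsistent in the worst case.*

## 1. Introduction and Preliminaries

The language 4QL of Małuszyński and Szałas [MS10, MS11] admits negation in rule heads, and has the truth values true, false, inconsistent and unknown, written $\mathfrak t,\mathfrak f,\mathfrak i,\mathfrak u$. In [MS10, Section 3.2] two sources of the value $\mathfrak i$ are distinguished. An atom may be derived together with its negation, which is a *contradiction*. It may also inherit $\mathfrak i$ from the body of a rule.

The proof in [MS10] that 4QL captures PTIME on ordered databases never produces $\mathfrak i$. This suggests that contradictions are a defect of the data, which a careful programmer need not create. We ask whether this remains so without an order:

> If the input and the answer are both classical, how many contradictions must a program derive on the way?

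We prove that every reasonable growth rate is the exact answer for some query. Call $f$ a *budget* if it is nondecreasing, computable in time polynomial in $n$, and satisfies $f(2n)=O(f(n))$. Up to rounding, $\log^* n$, $\log n$, $\sqrt n$, $n\log n$ and $n^{100}$ are budgets. For Boolean queries on two-valued databases, under least well-supported models, we obtain the following:

- a bounded number of contradictions can always be eliminated (Theorem 9)
- for each unbounded budget $f$, an explicit query needs $\Theta(f(n))$ contradictions, whatever the number of layers, variables and auxiliary relations (Theorem 20)
- for the same query, inconsistency must spread to $\Omega(n)$ atoms (Theorem 23).

Thus $O(g)$ contradictions can replace $O(f)$ contradictions precisely when $f=O(g)$, for any budgets $f$ and $g$. For budgets in $O(n^{d-\varepsilon})$, with $\varepsilon>0$, our queries use one schema of arity $3d+1$.

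Section 2 reviews related work and Section 3 fixes the semantics. Section 4 converts contradictions into strata. The queries and their programs appear in Section 5, and the lower bound in Section 6. Section 7 deals with inherited inconsistency, and Section 8 lists open questions.

## 2. Related Work

The closest results on 4QL concern programs without inconsistency. In [MS10, Section 7.1] stratified DATALOG is translated into such programs. Szałas [Sza19] relates consistent 4QL models to answer sets of stratified programs, and suggests the number of inconsistent literals as a criterion for choosing among models. We know of no earlier bound on the inconsistency that a *query* requires.

Dahlhaus [Dah87] and Kolaitis [Kol91] separated stratified DATALOG from fixpoint logic through quantifier alternation. Berkholz, Krebs and Verbitsky [BKV15] gave quantitative alternation bounds, linear for two variables and logarithmic for any larger fixed number. We obtain tight bounds, from very slowly growing to polynomial, on the number of strata, against any fixed number of variables. They cannot be derived from alternation, since yes- and no-instances of our queries are always distinguished without any (Proposition 12). Bounds on quantifier depth, as in [BN16], do not apply either, because one stratum already has unbounded depth.

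Pumping arguments and monotone circuit bounds give other inexpressibility results [ACY95, DK08]. These concern DATALOG without negation of derived relations.

We borrow four ideas. The iteration in Section 3.2 follows the alternating fixpoint [VG93] and the generate, retract and correct loop described in [Sza19]. Our query resembles the lexicographic maximization problems of Krentel [Kre88]. The hard databases satisfy extension axioms in the manner of Fagin [Fag76]. Lemma 15 is the existential pebble argument of Kolaitis and Vardi [KV95].

## 3. Syntax and Semantics of 4QL

### 3.1. *Ground Rules*

Let $S$ be a finite set of ground rules, with at most one rule for each literal. A body is a disjunction of conjunctions of literals, and we regard each disjunct as a set. A fact has the empty set as a disjunct. A missing rule counts as a rule with no disjuncts.

An interpretation $I$ is a set of literals. An atom $a$ has the value $\mathfrak t$, $\mathfrak f$, $\mathfrak i$ or $\mathfrak u$ according as $I$ contains only $a$, only $\neg a$, both or neither. Conjunction and disjunction are minimum and maximum for $\mathfrak f<\mathfrak u<\mathfrak i<\mathfrak t$.

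Put $I^{\mathfrak t}=\{\ell\in I\mid\neg\ell\notin I\}$. A set $X$ of literals *fires* $\ell$ if it includes a disjunct of the rule for $\ell$. So the body for $\ell$ is $\mathfrak t$ iff $I^{\mathfrak t}$ fires $\ell$, and it is $\mathfrak t$ or $\mathfrak i$ iff $I$ fires $\ell$. In these terms, Definitions 6, 8 and 9 of [MS10] read as follows.

DEFINITION 1. — *An interpretation $I$ is a* model *of $S$ if, whenever $I$ fires $\ell$, we have $\ell\in I$, and also $\neg\ell\in I$ unless $I^{\mathfrak t}$ fires $\ell$.*

*Let $\prec$ be a strict partial order on $I$. A literal $\ell$ has* $\mathfrak t$-support *if its predecessors in $I^{\mathfrak t}$ fire it. It has* $\mathfrak i$-support *if its body is $\mathfrak i$ and its predecessors in $I$ fire it. A model is* well-supported *if, for some $\prec$:*

- *every $\ell\in I^{\mathfrak t}$ has $\mathfrak t$-support*
- *for every $\ell\in I\setminus I^{\mathfrak t}$, either $\ell$ has $\mathfrak t$-support or one of $\ell,\neg\ell$ has $\mathfrak i$-support.*

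DEFINITION 2. — *An atom $a$ is a* contradiction *of a model $I$ if $I$ fires both $a$ and $\neg a$.*

Every contradiction has the value $\mathfrak i$. The converse fails: given the facts $c$, $\neg c$ and the rule $a$ :– $c$, both atoms are inconsistent but only $c$ is a contradiction.

REMARK 3. — Contrary to [MS10, Theorem 15], this definition does not determine a unique model. Take the facts $c,\neg c,a$ and the rules $b$ :– $a\vee c$ and $\neg a$ :– $\neg b$. The model $\{c,\neg c,a,b\}$ is well-supported. So is the set of all six literals, using $c\prec b$ and $\neg b\prec\neg a$. A leastness requirement appears in [Sza19, Definition 11]. We use the least well-supported model, and prove below that it exists. □

### 3.2. *The Least Well-Supported Model*

LEMMA 4. — *In a well-supported model, an atom $a$ is $\mathfrak i$ iff one of the bodies for $a,\neg a$ is $\mathfrak i$ or both are $\mathfrak t$. Otherwise each of $a,\neg a$ is in the model iff its body is $\mathfrak t$.*

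PROOF — The "if" parts hold in every model. The "only if" parts follow from the two support conditions. ■

For a set $C$ of atoms, define:

- $T(C)$ as the least set $X$ containing every literal that $X$ fires and whose atom is outside $C$
- $J(C)$ as the least set $X$ such that, whenever $X$ fires $\ell$, we have $\ell\in X$, and also $\neg\ell\in X$ unless $T(C)$ fires $\ell$
- $\Psi(C)$ as the set of atoms $a$ such that $J(C)$ fires both $a$ and $\neg a$.

The operator $T$ is antitone, so $J$ and $\Psi$ are monotone. Also $T(C)\subseteq T(\emptyset)\subseteq J(C')$ for all $C,C'$.

LEMMA 5. — *Let $C$ be the least fixpoint of $\Psi$ and $I=J(C)$. Then $I$ is the least well-supported model of $S$, its set of contradictions is $C$, and $I^{\mathfrak t}=T(C)$.*

PROOF — Let $\ell\in T(C)$. Both $T(C)$ and $I$ fire $\ell$. The atom of $\ell$ is outside $C=\Psi(C)$, so $I$ does not fire $\neg\ell$. Hence nothing puts $\neg\ell$ into $I$, and $\ell\in I^{\mathfrak t}$.

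Conversely, let $\ell\in I^{\mathfrak t}$. Then $I$ does not fire $\neg\ell$, so $I$ fires $\ell$ and the atom of $\ell$ is outside $C$. As $\neg\ell\notin I$, the set $T(C)$ fires $\ell$, and so contains it. Thus $I^{\mathfrak t}=T(C)$. It follows that $I$ is a model whose set of contradictions is $C$.

Order $T(C)$ by the stages of its induction. Place the rest of $I$ after it, ordered by the stages of $J(C)$. Members of $T(C)$ have $\mathfrak t$-support. Let $\ell$ be another member of $I$, and let $X$ be the last stage of $J(C)$ without $\ell$. If $X$ fires $\ell$, then $\ell$ has $\mathfrak t$-support or $\mathfrak i$-support, according as $T(C)$ fires it or not. Otherwise $X$ fires $\neg\ell$ and $T(C)$ does not. Then $\ell$ and $\neg\ell$ enter at the same stage, and $\neg\ell$ has $\mathfrak i$-support.

Finally, let $H$ be a well-supported model with set of contradictions $C'$. Induction on its order gives $H^{\mathfrak t}\subseteq T(C')$. Being a model, $H$ therefore satisfies the closure condition defining $J(C')$. So $J(C')\subseteq H$ and $\Psi(C')\subseteq C'$. This yields $C\subseteq C'$ and $I\subseteq H$. ■

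### 3.3. *Layered Programs*

A *database* is a finite relational structure. Its atoms are $\mathfrak t$ or $\mathfrak f$, and its *size* is the number of its elements. A *program* is a finite sequence of layers of constant-free rules, each derived relation belonging to one layer. Bodies may use equalities, inequalities, and literals of the database, of the same layer and of lower layers. For a literal $\ell$ of a lower layer they may also use the two-valued test $\ell$ IN $W$, where $W$ is a set of truth values.

Layers are evaluated in turn. We ground the rules over the database, evaluate the tests, and join bodies with the same head by disjunction. We then add the literals obtained so far as facts and take the least well-supported model. The contradictions of the program are those which each layer has among its own atoms. A program *computes* a Boolean query if a designated atom is $\mathfrak t$ on the yes-instances and $\mathfrak f$ on the others.

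DEFINITION 6. — *For a program $\Pi$, let $\mathrm{con}_\Pi(n)$ be the largest number of its contradictions on a database of size at most $n$. A* budget *is a nondecreasing function $f$ with positive integer values, computable in time polynomial in $n$, with $f(2n)=O(f(n))$. The class $\mathrm{CON}(f)$ consists of the Boolean queries computed by programs with $\mathrm{con}_\Pi=O(f)$.*

We use two known facts.

- **(A)** Every stratified DATALOG program translates into a 4QL program that never has an inconsistent atom [MS10, Section 7.1].
- **(B)** Stratified DATALOG expresses every PTIME query on linearly ordered databases [AHV95, Theorem 15.4.8].

## 4. From Contradictions to Strata

DEFINITION 7. — *A stratified program is* $K$-bounded *if each rule has at most $K$ variables, each relation has arity at most $K$, and each stratum defines at most $K$ relations.*

LEMMA 8. — *For every 4QL program $\Pi$ there is $K$ with the following property. For every $k$, some $K$-bounded stratified program $\Pi_k$ with at most $K(k+1)$ strata defines the model and the answer of $\Pi$ on all databases on which $\Pi$ has at most $k$ contradictions.*

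PROOF — For one layer put $C_0=\emptyset$ and $C_{i+1}=\Psi(C_i)$. An atom imported from below belongs to $C_1$ if it is inconsistent, and otherwise to no $C_i$. Every strict increase after $C_1$ therefore adds a contradiction of the layer itself. By Lemma 5, the model of the layer is $J(C_{k+1})$.

Represent a set of literals by two relations per relation symbol. Given $C_i$, one stratum defines $T(C_i)$ and the set of literals that it fires. A second stratum, using the complement of the latter set, defines $J(C_i)$, the literals that it fires, and $C_{i+1}$. Tests on lower layers are Boolean combinations of relations already defined. Up to renaming, these two strata do not depend on $i$. We use $k+2$ copies of them for each layer, and one more stratum for the answer. ■

THEOREM 9. — *For a Boolean query the following are equivalent:*

1. *it is expressible in stratified* DATALOG
2. *it is computed by a 4QL program that never has an inconsistent atom*
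3. *it belongs to* $\mathrm{CON}(1)$.

PROOF — Fact (A) gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Lemma 8 gives $3\Rightarrow1$. ■

## 5. The Knockout Query

From now on $f$ is an unbounded budget. Budgets are polynomially bounded, so we can fix an integer $d\ge1$ and $0<\varepsilon\le1$ with $f(n)=O(n^{d-\varepsilon})$.

A *node* is a $d$-tuple of elements. The schema has a unary relation $O$, whose members are called *indices*, a binary relation $<$, and relations $Bye(s,v)$ and $E(s,z,v,w)$. Here $s,v,w$ are $d$-tuples and $z$ is one element. We read $E(s,z,v,w)$ as an edge of weight $z$ from $v$ to $w$ in step $s$. In each step, only the tails of the heaviest remaining edges and the nodes with a bye survive.

DEFINITION 10. — *The query $\mathrm{KO}_f$ answers "no" if $|O|<2$ or $<$ does not linearly order $O$. Otherwise identify $O$ with $\{0,\dots,m-1\}$, read tuples in $O^d$ as numbers in base $m$, and put $F=\min(f(m),m^d-1)$. Let $A_0$ be the set of all nodes. For $s=1,\dots,F$:*

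- *$z_s$ is the largest $z\in O$ such that $E(s,z,v,w)$ for some $v,w\in A_{s-1}$, or $-1$ if there is none*
- *$A_s$ consists of those $v\in A_{s-1}$ for which $Bye(s,v)$ holds, or $E(s,z_s,v,w)$ holds for some $w\in A_{s-1}$.*

*The answer is "yes" iff $z_F>0$.*

Our program records each $z_s$ by a single contradiction. It keeps two copies of $A_s$. The copy $must$ shows that an edge of weight $z$ remains, and the copy $may$ shows that no heavier edge does. The main layer is given in Figure 1.

$$
\begin{array}{rcl}
c.\quad\neg c. && open(s,z).\quad clear(s,m-1).\quad may(0,v).\quad must(0,v).\\[4pt]
clear(s,z)&\text{:–}&open(s,z+1),\ clear(s,z+1).\\[4pt]
more(s,z)&\text{:–}&c\ \vee\ \big(may(s-1,v),\,may(s-1,w),\,E(s,y,v,w),\,z<y\big).\\[4pt]
\neg open(s,z)&\text{:–}&must(s-1,v),\,must(s-1,w),\,E(s,z,v,w),\,\neg more(s,z).\\[4pt]
may(s,v)&\text{:–}&\big(may(s-1,v),\,Bye(s,v)\big)\ \vee\\
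&&\big(may(s-1,v),\,may(s-1,w),\,E(s,z,v,w),\,clear(s,z)\big).\\[4pt]
must(s,v)&\text{:–}&\big(must(s-1,v),\,Bye(s,v)\big)\ \vee\\
&&\big(must(s-1,v),\,must(s-1,w),\,E(s,z,v,w),\,\neg open(s,z)\big).
\end{array}
$$

**Figure 1.** *The main layer. Guards restricting $s$ to $1,\dots,F$ and $y,z$ to $O$ are omitted.*

THEOREM 11. — *Some program $\Pi$ computes $\mathrm{KO}_f$ with $\mathrm{con}_\Pi(n)\le f(n)+1$.*

PROOF — The guards and the arithmetic in Figure 1 are PTIME relations on $(O,<)$. By (A) and (B), lower layers compute them without inconsistency. These layers leave them empty if the initial check of Definition 10 fails.

We prove by induction on $s$, using Lemma 4, that

$$may(s,v)=\mathfrak t\iff v\in A_s\iff must(s,v)\in\{\mathfrak t,\mathfrak i\}. \tag{1}$$

This holds for $s=0$. Assume it for $s-1$. Since $c$ is $\mathfrak i$, the atom $more(s,z)$ is $\mathfrak t$ for $z<z_s$ and $\mathfrak i$ for $z\ge z_s$. So $\neg open(s,z)$ is fired iff $z\ge z_s$ and step $s$ has an edge of weight $z$ within $A_{s-1}$, that is, iff $z=z_s$.

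Hence $open(s,z)$ is $\mathfrak i$ for $z=z_s$ and $\mathfrak t$ otherwise. Consequently $clear(s,z)$ is $\mathfrak t$ iff $z\ge z_s$. The last two rules now give (1).

Only $c$ and $open$ have rules of both signs, so the layer has at most $F+1\le f(n)+1$ contradictions. Higher layers test whether $open(F,z)$ IN $\{\mathfrak i\}$ for some $z>0$, and make the answer false otherwise. They add no contradiction. ■

The next observation explains why quantifier alternation cannot give a matching lower bound. A formula is *existential* if it is built from literals by $\wedge$, $\vee$ and $\exists$.

PROPOSITION 12. — *Any two databases with different answers to $\mathrm{KO}_f$ are distinguished by an existential sentence with $3d+2$ variables.*

PROOF — Failure of linearity is existential with three variables. For a linear order, $|O|\ge m$ is existential with two. So we may assume that both databases have linear orders of the same size $m\ge2$. Each index is then defined by an existential two-variable formula, asserting chains of the right lengths below and above it.

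Let $s$ be the first step at which the values $z_s$ differ, and let $z$ be the larger value. Substituting the common values $z_1,\dots,z_{s-1}$ into Definition 10 gives one existential formula that defines $A_{s-1}$ in both databases. The required sentence says that $E(s,z,v,w)$ for some $v,w\in A_{s-1}$. Reusing variables, we need those of one $E$-atom and one more. ■

## 6. The Lower Bound

We build a database with many levels and hide a *key* in each. A derivation within one stratum can be carried from a smaller key to any larger key, even if all higher levels are changed. As there are more keys than types of derived facts, some key makes the stratum independent of the higher levels. Each stratum thus gets past only a constant number of levels.

### 6.1. *The Databases*

Fix $K\ge3d+1$. Implicit constants may depend on $K$ and $f$. Put

$$p=K^d,\qquad \delta=\frac{\varepsilon}{2dp^2},\qquad r=p+1+\Big\lceil\frac{K+1}{\delta}\Big\rceil .$$

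Let $m$ be large, so that $F=f(m)$. Let $q\ge m^{\varepsilon/d}$ be any integer, and put

$$M=\lfloor m^\delta\rfloor,\qquad h=\lfloor F/r\rfloor,\qquad N=\lceil(F+1)^{1/d}\rceil,\qquad \pi=(r+1)^{-p}\big(r(M+1)\big)^{-p^2}.$$

Then $N=O(m^{1-\varepsilon/d})$ and $1/\pi=O(m^{\varepsilon/(2d)})$. We write $[k]$ for $\{1,\dots,k\}$.

**Levels.** The domain consists of the indices $0,\dots,m-1$ and disjoint *cells* $U_{a,b}$ of $q$ further elements each, for $a\in[d]$ and $b\in[N]$. Choose distinct $b^0,\dots,b^h\in[N]^d$. *Level* $j$ is

$$V_j=U_{1,b^j_1}\times\dots\times U_{d,b^j_d}.$$

An *arc* is a pair in $V_j\times V_{j-1}$, for $j\in[h]$. A node of some level, or an arc, is *over* a set of elements if all its entries lie in that set. There are at most $p$ nodes and $p^2$ arcs over a set of size $K$.

**Keys.** A *key* is a vector $\kappa\in\{0,\dots,M\}^r$ whose first $p+1$ coordinates equal $M$. There are $(M+1)^{r-p-1}\ge m^{K+1}$ keys. For each coordinate $e$ with $\kappa[e]>0$ put

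$$\kappa^{(e)}=(\kappa[1],\dots,\kappa[e-1],\ \kappa[e]-1,\ M,\dots,M).$$

Let $\Lambda(\kappa)$ consist of $\kappa$ and these vectors. Its lexicographically largest member is $\kappa$. We have:

- **(K1)** if $\lambda\in\{0,\dots,M\}^r$ and $\lambda<_{\rm lex}\kappa$, then $\lambda\le\kappa^{(e)}$ coordinatewise, where $e$ is the first coordinate at which they differ
- **(K2)** if $e\le p+1$, then $\kappa^{(e)}$ equals $M$ in every coordinate except $e$.

**Profiles and labels.** Let $\tau=(\kappa_1,\dots,\kappa_h)$ be a sequence of keys. Each $v\in V_j$ with $j\ge1$ will receive a *profile* $\lambda(v)\in\Lambda(\kappa_j)$. It is a *leader* if $\lambda(v)=\kappa_j$. Nodes of level $0$ share a dummy profile and are all leaders. Each arc $(v,w)$ will receive one *label* $(e,z)\in[r]\times\{0,\dots,M\}$, subject to:

$$\text{if } w \text{ is a leader, then } z\le\lambda(v)[e]. \tag{2}$$

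Let $P$ be a set of fewer than $K$ cell elements, $U$ a cell, and $*$ a new element regarded as a member of $U$. A *pattern* for $(P,U)$ assigns profiles and labels to those nodes and arcs over $P\cup\{*\}$ that contain $*$. Together with the existing profiles over $P$, it must satisfy (2). An element $x\in U\setminus P$ *realizes* the pattern if substituting $x$ for $*$ gives the actual profiles and labels.

LEMMA 13. — *For all large $m$, all $q\ge m^{\varepsilon/d}$ and all $\tau$, profiles and labels can be chosen so that every pattern is realized by at least $\pi q/2$ elements.*

PROOF — Choose the profiles uniformly and independently. Then choose each label uniformly and independently among those allowed by (2). Labels $(e,0)$ are always allowed.

Fix $P$ and $U$, condition on the choices over $P$, and fix a pattern. Each $x\in U\setminus P$ realizes it with probability at least $\pi$. These events are independent, since they involve disjoint sets of remaining choices. By the Chernoff bound, there are fewer than $\pi q/2$ realizations with probability $\exp(-\Omega(\pi q))$.

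Now $\pi q=\Omega(\sqrt q)$. The number of choices for $P$, $U$ and the assigned values is polynomial in $q$, because $m\le q^{d/\varepsilon}$. A union bound completes the proof. ■

Fix such a choice for every $\tau$. For $j\in[h]$ and $e\in[r]$ put $s(j,e)=F-hr+(j-1)r+e$. The database $D_\tau$ has the indices, in their natural order, as $(O,<)$, and:

- $E(s(j,e),z,v,w)$ for each arc $(v,w)\in V_j\times V_{j-1}$ with label $(e,z)$
- $Bye(s,v)$ for all $s\in O^d$ and all nodes $v$, except when $s=s(j,e)$ and $v\in V_j$ for some $j,e$.

Keys and profiles are not stored in the database.

LEMMA 14. — *On $D_\tau$ we have $z_F=\kappa_h[r]$.*

PROOF — For $v\in V_j$, $j\ge1$, and $e\in[r]$, there is a leader $w\in V_{j-1}$ such that $(v,w)$ has the label $(e,\lambda(v)[e])$. To find it, fix the first $d-1$ entries of $w$ in the right cells, let $P$ consist of these and the entries of $v$, and let $*$ be the last entry of $w$. Prescribe the desired profile and label, give all other new arcs the label $(1,0)$, and apply Lemma 13. In the same way, every level contains a leader.

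Suppose that before step $s(j,1)$ the survivors in $V_{j-1}$ are its leaders, as is the case for $j=1$. All of $V_j$ has had byes so far. By (2) and the preceding paragraph, the heaviest edge from $v\in V_j$ to a survivor in step $s(j,e)$ has weight $\lambda(v)[e]$. The $r$ steps of level $j$ therefore maximize the profile lexicographically. So $z_{s(j,e)}=\kappa_j[e]$, and exactly the leaders of $V_j$ survive. The lemma follows by induction, as $s(h,r)=F$. ■

### 6.2. *What One Stratum Can Learn*

A *forth system* from $D$ to $D'$ is a family of injective partial maps with domains of size at most $K$. It must be closed under restriction, and each member with a smaller domain must extend, within the family, to any further element of $D$.

LEMMA 15. — *Consider a stratum of a $K$-bounded program. Suppose that the maps of a forth system preserve all input relations, all relations of lower strata, and their complements. Then they preserve the relations defined by the stratum.*

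PROOF — Use induction on derivations. Let $R(\bar a)$ be derived in $D$, with $\bar a$ in the domain of a map $g$ of the system. Restrict $g$ to $\bar a$, and extend it to the at most $K$ elements of the last rule instance. The images of the premises hold in $D'$, so $R(g\bar a)$ does too. ■

DEFINITION 16. — *Let $\bar a$ be a tuple of length at most $K$ in some $D_\tau$, and let $1\le j\le h+1$. The* $j$-type *of $\bar a$ records, in terms of positions in $\bar a$:*

- *the equalities between entries, the value of each index, and the cell of every other entry*
- *the labels of all arcs over $\bar a$*
- *the profiles of the nodes over $\bar a$ whose level is below $j$.*

*For a sequence $\sigma$ of $j-1$ keys, let $\mathcal D_\sigma=\{D_\tau\mid\tau\text{ extends }\sigma\}$. We say that $\sigma$* settles *a relation $R$ of a program if, throughout $\mathcal D_\sigma$, the truth of $R(\bar a)$ depends only on the $j$-type of $\bar a$.*

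The empty sequence settles the input relations. A relation settled by $\sigma$ is settled by every extension of $\sigma$. The number of $j$-types of a given length occurring in $\mathcal D_\sigma$ is at most

$$K^K(m+dN)^K/\pi=O(m^{K+1/2}). \tag{3}$$

A tuple *avoids* level $j$ if no node of $V_j$ is over it. This depends only on the cells of its entries.

LEMMA 17. — *Let $R$ be defined in a stratum of a $K$-bounded program. Let $\sigma$, of length $j-1<h$, settle all relations of lower strata. Let $\kappa<_{\rm lex}\kappa'$ be keys, $D\in\mathcal D_{\sigma\kappa}$ and $D'\in\mathcal D_{\sigma\kappa'}$. If $\bar a$ in $D$ and $\bar a'$ in $D'$ have the same $j$-type and avoid level $j$, then $R(\bar a)$ in $D$ implies $R(\bar a')$ in $D'$.*

PROOF — Call an injective partial map $g$ from $D$ to $D'$, with a domain of size at most $K$, *good* if:

- it fixes indices and preserves cells and labels
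- it preserves profiles on levels below $j$
- it does not decrease any coordinate of a profile on level $j$.

Nothing is required of profiles above level $j$. The map $\bar a\mapsto\bar a'$ is good. Good maps preserve $j$-types, hence the input relations, the lower relations and their complements. By Lemma 15, it suffices to show that they form a forth system.

Closure under restriction is clear. Let $g$ be good with fewer than $K$ elements in its domain, and let $x$ be a further element. If $x$ is an index, map it to itself.

Otherwise let $U$ be the cell of $x$, and $P$ the set of cell elements in the range of $g$. Extend $g$ formally by $x\mapsto *$. We define a pattern for $(P,U)$. Copy all labels from $D$. For a node $v$ over $\mathrm{dom}(g)\cup\{x\}$ that contains $x$, choose the profile of its image according to its level $i$.

1. If $i<j$, copy $\lambda(v)$. This is allowed, since the two databases share $\sigma$.
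2. If $i=j$, then $\lambda(v)\le_{\rm lex}\kappa<_{\rm lex}\kappa'$. By (K1), choose a non-leader profile in $\Lambda(\kappa')$ that is coordinatewise at least $\lambda(v)$.
3. If $i>j$, at most $p$ arcs over $\mathrm{dom}(g)\cup\{x\}$ leave $v$. So some $e\le p+1$ is not the first component of any of their labels. By (K2), choose a non-leader profile for level $i$ of $D'$ that equals $M$ outside coordinate $e$.

We verify (2) for the image of an arc $(v,w)$ containing $x$. Suppose that $v$ has level at most $j$. Then $w$ keeps its profile and no coordinate of the profile of $v$ decreases, so (2) is inherited from $D$.

Suppose that $v$ has level above $j$. If $w$ contains $x$, its image is not a leader, by case 2 or 3. If it does not, then $v$ contains $x$, and case 3 puts $M$ in the coordinate named by the label. Either way (2) holds.

By Lemma 13 some $x'\in U\setminus P$ realizes this pattern. Adding $x\mapsto x'$ to $g$ gives a good map. ■

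LEMMA 18. — *Let $\sigma$, of length $j-1$, settle all relations below a given stratum of a $K$-bounded program, and let $j+p\le h$. For large $m$, some extension of $\sigma$ by $p+1$ keys settles the relations of that stratum.*

PROOF — We choose $\kappa_i$ for $i=j,\dots,j+p$ in turn. Let $\rho$ be the sequence of the first $i-1$ keys. Consider pairs $(R,\theta)$, where $R$ is defined in the stratum and $\theta$ is an $i$-type of the arity of $R$ that occurs in $\mathcal D_\rho$ and avoids level $i$. Call a key $\kappa$ *mixed* for $(R,\theta)$ if, among the tuples of type $\theta$ in the databases of $\mathcal D_{\rho\kappa}$, one satisfies $R$ and another does not.

At most one key is mixed for a given pair. Indeed, suppose that $\kappa<_{\rm lex}\kappa'$ both are. A satisfying tuple for $\kappa$ and a failing tuple for $\kappa'$ then contradict Lemma 17.

By (3) there are $O(m^{K+1/2})$ pairs, while there are at least $m^{K+1}$ keys. Choose $\kappa_i$ mixed for no pair. Whatever the later keys, on tuples avoiding level $i$ the relations of the stratum now depend only on the $i$-type.

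A tuple of length at most $K$ has at most $p$ nodes over it, so it avoids some level $i$ among $j,\dots,j+p$. Its $(j+p+1)$-type determines both the first such $i$ and its $i$-type. It therefore determines the relations of the stratum. ■

THEOREM 19. — *Fix $K\ge3d+1$. For all large $m$ and all $q\ge m^{\varepsilon/d}$, a $K$-bounded stratified program that computes $\mathrm{KO}_f$ on every $D_\tau$ has at least $h/(p+1)=\Omega(f(m))$ strata. The program may depend on $m$ and $q$.*

PROOF — Suppose that it has $b$ strata, where $b(p+1)<h$. Applying Lemma 18 $b$ times gives a sequence $\sigma$ of fewer than $h$ keys that settles every relation. The answer is a relation of arity zero, so it is constant on $\mathcal D_\sigma$. But $\kappa_h[r]$ can still be chosen as $0$ or as $1$. By Lemma 14, $\mathcal D_\sigma$ contains both a no-instance and a yes-instance. ■

### 6.3. *The Hierarchy*

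THEOREM 20. — *Let $f$ be an unbounded budget. Some 4QL program computes $\mathrm{KO}_f$ with at most $f(n)+1$ contradictions. For every 4QL program $\Pi$ computing it there is $\gamma>0$ such that $\mathrm{con}_\Pi(n)\ge\gamma f(n)$ for all large $n$.*

PROOF — The first claim is Theorem 11. For the second, take $K\ge3d+1$ as in Lemma 8 and $q=\lceil m^{\varepsilon/d}\rceil$. Each $D_\tau$ has $m+dNq\le Bm$ elements, for a constant $B$.

Given a large $n$, put $m=\lfloor n/B\rfloor$ and $k=\mathrm{con}_\Pi(n)$. The program $\Pi_k$ is correct on every $D_\tau$, so Theorem 19 gives $K(k+1)=\Omega(f(m))$. The doubling condition gives $f(m)=\Omega(f(n))$. Since $f(n)$ tends to infinity, $k=\Omega(f(n))$. ■

COROLLARY 21. — *For any budgets $f$ and $g$, we have $\mathrm{CON}(f)\subseteq\mathrm{CON}(g)$ iff $f=O(g)$.*

PROOF — The "if" part is immediate. A bounded $f$ is always $O(g)$. For unbounded $f$, the inclusion puts $\mathrm{KO}_f$ into $\mathrm{CON}(g)$, and Theorem 20 gives $f=O(g)$. ■

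## 7. Contradictions and Inherited Inconsistency

In Figure 1 a few contradictions may make many atoms inconsistent. We now show that this cannot be avoided. An atom or literal is *indexed* if all its arguments are indices.

LEMMA 22. — *For every 4QL program $\Pi$ over our schema there is a stratified program $\Pi^*$ that defines the model of $\Pi$ whenever $|O|\ge2$, $<$ linearly orders $O$, and all inconsistent atoms are indexed.*

PROOF — We proceed layer by layer. Let $S$ be the ground rules of a layer, and let $C$ and $I$ be as in Lemma 5. For $C'\subseteq C$,

$$T(C)\subseteq T(C')\subseteq T(\emptyset)\subseteq J(C')\subseteq I.$$

The non-indexed literals of $I$ lie in $I^{\mathfrak t}=T(C)$. So all five sets have the same non-indexed part $G$. It is definable by stratified rules, since $T(\emptyset)$ is.

Form $S^*$ by deleting the rules with non-indexed heads and the disjuncts with a non-indexed literal outside $G$, and then erasing the literals of $G$. Write $T^*,J^*,\Psi^*$ for its operators.

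For $C'\subseteq C$ we have $T(C')=G\cup T^*(C')$. Indeed, the indexed part of $T(C')$ satisfies the closure condition of $T^*(C')$. Conversely, a derivation in $T(C')$ uses no non-indexed literal outside $G$. The same argument then gives $J(C')=G\cup J^*(C')$. Moreover $\Psi(C')\subseteq C$ consists of inconsistent, hence indexed, atoms, so $\Psi(C')=\Psi^*(C')$. The iterations from $\emptyset$ thus coincide, and $I$ is the union of $G$ and the least well-supported model of $S^*$.

Finitely many relations on $O$ describe $S^*$. For each disjunct of the layer and each set of its literal positions, consider the ground instances that are retained and in which exactly those positions are indexed. One relation lists the arguments of their heads and of those literals. Further relations list the indexed imported facts. Stratified rules define all these relations. By Lemma 5 the model of $S^*$ is computable from them in polynomial time, so (B) applies on $(O,<)$. ■

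THEOREM 23. — *Let $f$ be an unbounded budget and let $\Pi$ compute $\mathrm{KO}_f$. There is $\gamma>0$ such that, for all large $n$, the program $\Pi$ has at least $\gamma n$ inconsistent atoms on some database of size at most $n$.*

PROOF — Choose $K\ge3d+1$ so that $\Pi^*$ and all $\Pi_k$ are $K$-bounded. Fix $m$ so large that Theorem 19 applies and $h/(p+1)$ exceeds the number of strata of $\Pi^*$. For every $q\ge m^{\varepsilon/d}$, the program $\Pi^*$ then errs on some $D_\tau$. By Lemma 22, on that database $\Pi$ has an inconsistent atom $R(\bar a)$ with a cell element $x$ among its arguments.

Consider the injective partial maps from $D_\tau$ to itself, with domains of size at most $K$, that fix indices and preserve cells, labels and all profiles. By Lemma 13 they form a forth system. The system is closed under inverses. By Lemma 15 and induction on strata, its maps preserve every relation of every $\Pi_k$, together with its complement. In particular, they take inconsistent atoms of $\Pi$ to inconsistent atoms.

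At least $\pi q/2$ elements realize the same pattern as $x$ over the other cell elements of $\bar a$. Substituting them for $x$ gives that many inconsistent atoms. The database has size $m+dNq$, where $m$, $N$ and $\pi$ are now fixed. Taking $q=\lfloor(n-m)/(dN)\rfloor$ proves the theorem. ■

## 8. Conclusions

On unordered databases, contradictions are a computational resource of 4QL even for queries with classical inputs and answers. A bounded supply adds nothing to stratified DATALOG, and every larger order of growth among budgets adds new queries. The two sources of inconsistency can also be far apart: one query needs only $\Theta(\log^*n)$ contradictions, yet $\Omega(n)$ inconsistent atoms.

The following questions remain open:

- Does the whole hierarchy occur over a single schema, such as graphs? Our arity grows with the exponent of the budget.
- Is there an equally fine hierarchy for the total number of inconsistent atoms? The lower bound of Theorem 20 applies to this measure, but the upper bound does not.
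- In particular, does a program with $n^{o(1)}$ inconsistent atoms always compute a query of stratified DATALOG?

## References

[ACY95] F. Afrati, S. Cosmadakis, M. Yannakakis. On Datalog vs. polynomial time. *J. Comput. Syst. Sci.* 51, 1995.

[AHV95] S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

[BKV15] C. Berkholz, A. Krebs, O. Verbitsky. Bounds for the quantifier depth in finite-variable logics: Alternation hierarchy. *ACM Trans. Comput. Log.* 16, 2015. arXiv:1212.2747.

[BN16] C. Berkholz, J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *LICS*, 2016. arXiv:1608.08704.

[Dah87] E. Dahlhaus. Skolem normal forms concerning the least fixpoint. In *Computation Theory and Logic*, LNCS 270, 1987.

[DK08] A. Dawar, S. Kreutzer. On Datalog vs. LFP. *ICALP*, 2008.

[Fag76] R. Fagin. Probabilities on finite models. *J. Symb. Log.* 41, 1976.

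[Kol91] P. Kolaitis. The expressive power of stratified logic programs. *Inf. Comput.* 90, 1991.

[Kre88] M. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36, 1988.

[KV95] P. Kolaitis, M. Vardi. On the expressive power of Datalog: Tools and a case study. *J. Comput. Syst. Sci.* 51, 1995.

[MS10] J. Małuszyński, A. Szałas. Logical foundations and complexity of 4QL, a query language with unrestricted negation. arXiv:1011.5105, 2010.

[MS11] J. Małuszyński, A. Szałas. Living with inconsistency and taming nonmonotonicity. In *Datalog Reloaded*, Springer, 2011.

[Sza19] A. Szałas. A paraconsistent ASP-like language with tractable model generation. arXiv:1912.09715, 2019.

[VG93] A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.* 47, 1993.
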